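\documentclass[leqno,12pt]{article}

\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\U}{{\bf U}}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Sy}{{\bf S}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cN}{{\mathcal N}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\prox}{prox}
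\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Partial smoothness and linear convergence\\ at degenerate multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proofs that primal-dual splitting converges linearly usually assume either nondegeneracy or an error bound at the limiting multiplier. When multipliers are not unique, both can fail. For convex composite problems whose two functions are partly smooth in a $C^{(4)}$ and Lipschitz sense, we prove that it suffices for {\em some} multiplier at the primal limit to be nondegenerate and to satisfy a second-order condition. The Douglas-Rachford and Chambolle-Pock methods, with the usual constant steps, then converge Q-linearly, whichever multiplier they approach, at a rate depending on the starting point. For functions partly smooth in this sense throughout, the hypotheses hold for almost every linear perturbation of the objective that admits a saddlepoint, with no constraint qualification. On a semidefinite program having a strictly complementary solution, ADMM and PDHG converge linearly from every starting point provided that either the primal or the dual solution is unique. If neither is unique, we show that the error of ADMM can decay like $1/k$.
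\end{abstract}
\medskip

\noindent{\bf Key words:} partial smoothness, primal-dual splitting, linear convergence, strict complementarity, critical multiplier, semidefinite programming
\medskip

\noindent{\bf AMS Subject Classification:} 90C25, 90C22, 90C31, 49J53, 65K10

\section{Introduction}
Splitting methods for the convex problem
\begin{equation} \label{problem}
\inf_{x \in \X} \, \{ f(x) + h(Ax) \}
\end{equation}
are sublinear in the worst case, but in practice they often finish at a linear rate. Partial smoothness \cite{Lewis-active} offers a well-known explanation. The iterates converge to a solution $\bar x$ and a multiplier $\bar y$, which we call {\em nondegenerate} when
\[
-A^*\bar y \in \ri \partial f(\bar x) \qquad \mbox{and} \qquad \bar y \in \ri \partial h(A\bar x).
\]
Lewis and Liang \cite{LL} showed that, around a subgradient in the relative interior, the subdifferential graph of a partly smooth function is a manifold whose projection has constant rank. A nondegenerate limit therefore forces a splitting method onto the active manifolds, where its rate can be studied by linearization \cite{LFP-DR,LFP-PD}. A second explanation assumes instead an error bound for the optimality conditions around $(\bar x,\bar y)$, as in \cite{HSZ,Diaz}.

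Both explanations make an assumption about $\bar y$. If the multiplier is unique, this is an assumption about the problem. Structured problems, however, often have many multipliers: matrix completion is an example \cite{Ding-Udell}. The nondegenerate multipliers, if any exist, form the relative interior of the multiplier set, and an algorithm is free to converge to its relative boundary.

Two simple examples, with $A$ the identity, show what can happen there. On $\R$, let $h$ be the indicator function of $\R_+$ and let $f(x) = \frac12 x^2 + x + h(x)$. The solution is zero and the multipliers fill the interval $[-1,0]$. From any point $e_0 < -1$, the Douglas-Rachford iteration with unit step is $e_{k+1} = \frac12(e_k - 1)$. It converges to the degenerate multiplier $-1$, and its proximal steps for $f$ never reach the active manifold $\{0\}$. This behavior survives small changes to the starting point and to the linear term. Next, on $\R^2$, let $f$ and $h$ be the indicator functions of the sets $\{x_2 = 0\}$ and $\{x_2 \ge x_1^2\}$. The multipliers are the vectors $(0,-\lambda)$ for $\lambda \ge 0$, and all but zero are nondegenerate. At zero the error bound fails: the point $(t,0)$ violates the optimality conditions by $O(t^2)$ but has distance $|t|$ from the solution.

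Our main result, Theorem \ref{main}, removes every assumption on the limiting multiplier. Suppose that $f$ and $h$ are partly smooth at $\bar x$ and $A\bar x$, in the $C^{(4)}$ and Lipschitz sense of Definition \ref{lps}, and that {\em some} multiplier at $\bar x$ is nondegenerate and satisfies a second-order condition. Then the convergence is Q-linear. The result covers Douglas-Rachford splitting and the primal-dual methods of Chambolle-Pock, Condat and V\~u. It applies to both examples above, so it depends neither on identification nor on an error bound around the limit. The rate depends on the starting point, and necessarily so.

We draw two consequences. First, for functions having this partial smoothness property throughout, linear convergence holds for almost every linear perturbation of the objective that admits a saddlepoint (Theorem \ref{generic}). Genericity results like \cite{DIL} obtain unique multipliers by also perturbing the argument of $h$. We leave the constraints untouched, however degenerate they are.

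Secondly, consider a semidefinite program that has a strictly complementary solution. Kang, Jiang and Yang \cite{KJY} proved that the alternating direction method of multipliers (ADMM) converges linearly if its limit is strictly complementary, and Jiang \cite{Jiang} proved the same for the primal-dual hybrid gradient method (PDHG). That hypothesis requires both the primal and the dual limit to have maximal rank among solutions. We show that {\em either} suffices (Theorem \ref{sdp}). In particular, uniqueness of the primal or of the dual solution gives linear convergence from every starting point. Strict complementarity alone does not: we construct a program on which the error of ADMM has exact order $1/k$ (Theorem \ref{slow}). This contrasts with the augmented Lagrangian method, whose rate can be derived from quadratic growth of the dual problem \cite{CST,LDZ}.

Multipliers like zero in the second example are called {\em critical}. Their connection with error bounds is well understood \cite{MS}, and in nonconvex problems they tend to attract Newton-type methods and slow them down \cite{IS}. Near solutions of semidefinite programs that are not strictly complementary, Kang and Yang \cite{KY} described a cone of directions in which the first-order motion of ADMM vanishes and a second-order drift takes over. Our proof rests on a global property of that drift. Any substantial primal error moves the iterates closer to a well-chosen nondegenerate multiplier, and the total progress available is limited. A trajectory that converges to a critical multiplier therefore cannot approach it along the slow directions. As a result, an error bound holds along the trajectory even when it holds on no neighborhood of the limit.

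\section{Splitting schemes}
Throughout, $\X$ and $\Y$ are Euclidean spaces, the functions $f$ on $\X$ and $h$ on $\Y$ are closed, proper and convex, and $A \colon \X \to \Y$ is linear. We denote the subspace parallel to a convex set by ``par'', the indicator function of a set $D$ by $\delta_D$, and the closed unit ball by $\mathbb B$. The notation $a \lesssim b$ means that $a$ is at most a constant multiple of $b$, and $a \asymp b$ means $a \lesssim b \lesssim a$.

Following Spingarn \cite{Spingarn}, we view problem (\ref{problem}) as minimizing the function $\varphi(x,s) = f(x) + h(s)$ on $\U = \X \times \Y$ over the subspace $L = \gph A$. We make the identifications
\[
x ~\leftrightarrow~ u = (x,Ax) \in L \qquad \mbox{and} \qquad y ~\leftrightarrow~ v = (-A^*y,y) \in L^\perp,
\]
so a primal-dual pair is a point $z = (u,v)$ in the space $\Z = L \times L^\perp$. Its {\em residual} is
\[
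\res(z) ~=~ \dist(z,\gph\partial\varphi) ~\asymp~ \dist\big((x,-A^*y),\gph\partial f\big) + \dist\big((Ax,y),\gph\partial h\big).
\]
The {\em saddlepoints} are the pairs with zero residual. If any exist, they form a product $P \times \Lambda$. Here $P$ is the set of {\em solutions}, the minimizers of $\varphi$ on $L$, and the set of {\em multipliers} $\Lambda = L^\perp \cap \partial\varphi(u)$ is the same for all $u \in P$.

A map $T$ from a Euclidean space $\E$ to itself is {\em averaged} when, for some $\theta > 0$, it and the map $F = I - T$ satisfy
\begin{equation} \label{averaged}
|Te - Te'|^2 + \theta |Fe - Fe'|^2 ~\le~ |e-e'|^2 \qquad (e,e' \in \E).
\end{equation}
In that case $F$ is monotone. If $T$ has a fixed point, then every {\em trajectory} $e_{k+1} = Te_k$ converges to some fixed point $\bar e$ \cite[Chapter 5]{BC}. The step lengths $|Fe_k|$ are nonincreasing, and so is the distance from $e_k$ to each fixed point. We call the convergence {\em Q-linear} when there exists $q<1$ such that $|e_{k+1} - \bar e| \le q |e_k - \bar e|$ for all $k$.

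\begin{defn}[Splitting schemes] \label{scheme}
{\rm
An averaged map $T$ on $\E$ is a {\em splitting scheme} for problem (\ref{problem}) when there exist a linear map $\pi \colon \Z \to \E$ and a Lipschitz map $R \colon \E \to \Z$ with the following properties.
\begin{enumerate}
\item[(a)] $\pi(Re) = e$ for all $e \in \E$, and $R(\pi z) = z$ for all saddlepoints $z$.
\item[(b)] $\res(Re) \lesssim |Fe|$ for $e \in \E$, and $|F(\pi z)| \lesssim \res(z)$ for $z \in \Z$.
\item[(c)] The map $\pi$ is injective on each of the two factors of $\Z$, and $\ip{\pi(u,0)}{\pi(0,v)}$ is a constant multiple of $\ip{Ax}{y}$.
\end{enumerate}
}
\end{defn}

The fixed points of a splitting scheme are thus the images under $\pi$ of the saddlepoints. If a saddlepoint exists, then along any trajectory the pairs $z_k = Re_k$ converge to a saddlepoint $\bar z = R\bar e$, and $|z_k - \bar z| \asymp |e_k - \bar e|$.

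\begin{prop}[Two splitting schemes] \label{two}
The following maps are splitting schemes.
\begin{enumerate}
\item[{\rm (i)}] When $A = I$ and $\gamma > 0$, the Douglas-Rachford map
\[
Te ~=~ e + \prox_{\gamma f}(2\prox_{\gamma h} e - e) - \prox_{\gamma h} e.
\]
\item[{\rm (ii)}] When $f = f_0 + p$, with $f_0$ closed and convex and $p$ convex with $\ell$-Lipschitz gradient, and when $\gamma,\mu > 0$ satisfy $\frac{1}{\gamma} - \mu\|A\|^2 > \frac{\ell}{2}$, the primal-dual map $T(x,y) = (x^+,y^+)$ defined by
\begin{align*}
x^+ &= \prox_{\gamma f_0}\big(x - \gamma\nabla p(x) - \gamma A^*y\big), \\
y^+ &= \prox_{\mu h^*}\big(y + \mu A(2x^+ - x)\big).
\end{align*}
Here $\E = \X \times \Y$ has the squared norm $\frac1\gamma|x|^2 - 2\ip{Ax}{y} + \frac1\mu|y|^2$.
\end{enumerate}
\end{prop}

\pf
The first map is averaged by \cite{LM}, and the second, which comes from \cite{CP,Condat,Vu}, by the proof of \cite[Theorem 3.1]{Condat}. Any closed proper convex function $g$ satisfies
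\begin{equation} \label{natural}
|\prox_{\gamma g}(a + \gamma b) - a| ~\asymp~ \dist\big((a,b),\gph\partial g\big).
\end{equation}
Indeed, the left side is Lipschitz and vanishes on the graph, while the point $a' = \prox_{\gamma g}(a+\gamma b)$ has the subgradient $b + \frac1\gamma(a-a')$.

In case (i), let $\pi(x,y) = x + \gamma y$, and let $Re = (x,y)$, where $x = \prox_{\gamma h}e$ and $y = \frac1\gamma(e-x)$. Properties (a) and (c) are clear. For this pair we have $y \in \partial h(x)$ and $Fe = x - \prox_{\gamma f}(x - \gamma y)$, so $|Fe| \asymp \res(Re)$ by (\ref{natural}). The same estimate gives $|R(\pi z) - z| \lesssim \res(z)$ for all $z$. Since the residual is Lipschitz, property (b) follows.

In case (ii), let $\pi$ and $R$ be the identity. Only property (b) needs proof. The shear $(a,b) \mapsto (a,b+\nabla p(a))$ is bi-Lipschitz and carries $\gph\partial f_0$ onto $\gph\partial f$, so
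\[
|x^+ - x| ~\asymp~ \dist\big((x,-A^*y),\gph\partial f\big).
\]
Moreover, $|y^+ - y|$ differs by at most $2\mu\|A\|\,|x^+ - x|$ from
\[
|\prox_{\mu h^*}(y + \mu Ax) - y| ~\asymp~ \dist\big((Ax,y),\gph\partial h\big).
\]
Hence $|Fz| \asymp \res(z)$.
\finpf

\noindent
{\bf Note.} The dual of problem (\ref{problem}) has the same form, with data $(h^*,f^*,-A^*)$ in place of $(f,h,A)$. Passing to the dual exchanges $x$ with $y$ and preserves the residual. A splitting scheme for a problem is therefore also a splitting scheme for its dual.

\section{Lipschitz partial smoothness} \label{sec-lps}
We strengthen the usual definition of a partly smooth convex function in two ways. We ask for four derivatives, and we give the continuity of the subdifferential a linear modulus. The latter requirement is a relative of the Verdier-type conditions in \cite{DDJ}.

\begin{defn} \label{lps}
{\rm
A closed convex function $\varphi$ is {\em Lipschitz partly smooth} at a point $\bar u$, relative to a set $M$ containing $\bar u$, when the following properties hold.
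\begin{itemize}
\item Around $\bar u$, the set $M$ is a $C^{(4)}$ manifold, and $\varphi|_M$ is finite and $C^{(4)}$-smooth.
\item The set $\partial\varphi(\bar u)$ is nonempty, and $\para\partial\varphi(\bar u)$ is the normal space $N_M(\bar u)$.
\item For each bounded set $B$ there exists a constant $\kappa$ such that
\begin{equation} \label{lip}
\partial\varphi(u) \cap B ~\subset~ \partial\varphi(u') + \kappa|u-u'|\,\mathbb B
\end{equation}
for all points $u$ and $u'$ near $\bar u$ with $u' \in M$.
\end{itemize}
}
\end{defn}

The property is preserved by adding a $C^{(4)}$ convex function, and by forming separable sums, the manifold then being the product. It holds for the following version of Shapiro's decomposable functions \cite{Shapiro}.

\begin{prop}[Decomposable functions] \label{decomposable}
Suppose a closed convex function $\varphi$ agrees around $\bar u$ with $p + \sigma \circ G$, where $\sigma$ is closed, proper and sublinear, $p$ and $G$ are $C^{(4)}$-smooth, $G(\bar u) = 0$, and $\nabla G(\bar u)$ is surjective. Then $\varphi$ is Lipschitz partly smooth at $\bar u$.
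\end{prop}

\pf
The function $\sigma$ is the support function of the set $D = \partial\sigma(0)$. After moving a linear part of $\sigma$ into $p$ and projecting $G$ onto $\para D$, we can assume that $D$ has nonempty interior. Let $M = G^{-1}(0)$. For $u$ near $\bar u$, the chain rule \cite[Exercise 10.7]{VA} gives
\[
\partial\varphi(u) ~=~ \nabla p(u) + \nabla G(u)^*\partial\sigma\big(G(u)\big) ~\subset~ \nabla p(u) + \nabla G(u)^*D,
\]
with equality when $u \in M$. The first two properties follow. If the vector $\nabla p(u) + \nabla G(u)^*d$, with $d \in D$, lies in a given bounded set, then $d$ is bounded, by surjectivity. The subgradient $\nabla p(u') + \nabla G(u')^*d$ then verifies (\ref{lip}).
\finpf

This result applies at every point in the domain of a polyhedral function, of the Euclidean norm, or of the indicator function of the second-order cone. We treat the semidefinite cone in Section \ref{sec-sdp}.

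Suppose now that $\varphi$ is Lipschitz partly smooth at $\bar u$. After a translation we can assume
\begin{equation} \label{normalize}
\bar u = 0 \qquad \mbox{and} \qquad \varphi(0) = 0.
\end{equation}
Write $\cT$ and $\cN$ for the tangent and normal spaces to $M$ at zero. Locally, $M$ consists of the points
\[
m(w) = w + n(w) \qquad (w \in \cT \mbox{ small}),
\]
where the map $n \colon \cT \to \cN$ is $C^{(4)}$-smooth and $|n(w)| \lesssim |w|^2$. For each subgradient $v \in \partial\varphi(0)$, the function
\[
\psi_v(w) ~=~ \varphi\big(m(w)\big) - \ip{v}{m(w)}
\]
is nonnegative and vanishes at zero. Its Hessian $H_v = \nabla^2\psi_v(0)$ is therefore a positive semidefinite map on $\cT$: it is the covariant Hessian of $\varphi - \ip{v}{\cdot}$ on $M$. Since $H_v$ depends affinely on $v$, {\em its null space is the same for all} $v \in \ri\partial\varphi(0)$.

If $\bar v \in \partial\varphi(0)$ and $v \in \partial\varphi(m(w))$, then $w$ minimizes $\psi_{\bar v} - \ip{v - \bar v}{m(\cdot)}$, so
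\begin{equation} \label{tangential}
\nabla\psi_{\bar v}(w) ~=~ \nabla m(w)^*(v - \bar v).
\end{equation}
We also need the familiar sharpness property \cite{Lewis-active,Hare-Lewis}, in the following form.

\begin{lem}[Sharpness] \label{sharp}
For any $v^\circ \in \ri\partial\varphi(0)$ there exists $\alpha > 0$ such that all small $u \in \U$ and $w = \proj_\cT u$ satisfy
\[
\varphi(u) - \ip{v^\circ}{u} ~\ge~ \psi_{v^\circ}(w) + \alpha|u - m(w)|
\qquad \mbox{and} \qquad
\psi_{v^\circ}(w) ~\ge~ \alpha|n(w)|.
\]
\end{lem}

\pf
Choose $\alpha > 0$ so that $v^\circ + 2\alpha\nu \in \partial\varphi(0)$ for all $\nu \in \cN \cap \mathbb B$. The inequality $\psi_{v^\circ + 2\alpha\nu}(w) \ge 0$, with $\nu$ in the direction of $n(w)$, gives the second claim. For the first, we can assume $u \ne m(w)$. Let $\nu$ be the unit vector in the direction of $u - m(w) \in \cN$. By (\ref{lip}), if $w$ is small then some $v' \in \partial\varphi(m(w))$ lies within distance $\alpha$ of $v^\circ + 2\alpha\nu$. Hence
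\[
\varphi(u) - \varphi\big(m(w)\big) ~\ge~ \ip{v'}{u - m(w)} ~\ge~ \ip{v^\circ}{u - m(w)} + \alpha|u-m(w)|,
\]
which is the first claim.
\finpf

\section{The graph near a degenerate multiplier}
We keep the notation and normalization of Section \ref{sec-lps}, and suppose that a nondegenerate multiplier exists. Near an arbitrary multiplier $\bar v$, the graph of $\partial\varphi$ need not be a manifold, and the residual need not control the distance to the saddlepoints. The next result shows that it does control the distance to a larger convex set, up to the error term
\[
\epsilon(u,v) ~=~ |u|^2 + |u|\,|v - \bar v|^{1/2}.
\]

We use two classical facts. The Br{\o}ndsted-Rockafellar theorem \cite{BR} implies
\begin{equation} \label{br}
\dist^2\big((u,v),\gph\partial\varphi\big) ~\le~ 2\big(\varphi(u) + \varphi^*(v) - \ip{u}{v}\big) \qquad (u,v \in \U).
\end{equation}
Secondly, a subspace that meets the relative interior of a closed convex set forms with it a boundedly linearly regular pair \cite{BBL}. In our case this means
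\begin{equation} \label{regular}
\dist(v,\Lambda) ~\lesssim~ \dist\big(v,\partial\varphi(0)\big) \qquad \mbox{for $v$ in any bounded subset of $L^\perp$}.
\end{equation}

\begin{prop}[Approximate saddlepoints] \label{approx}
Suppose that $\varphi$ is Lipschitz partly smooth at $0$ and that $L^\perp$ meets $\ri\partial\varphi(0)$. Consider any multiplier $\bar v \in \Lambda$, and define the subspace $K = L \cap \Null(H_{\bar v})$. Then pairs $z \in \Z$ near $(0,\bar v)$ satisfy the following estimates.
\begin{enumerate}
\item[{\rm (i)}] $\res(z) \lesssim \epsilon(z)$, provided that $z \in K \times \Lambda$.
\item[{\rm (ii)}] $\dist(z,K \times \Lambda) \lesssim \res(z) + \epsilon(z)$.
\end{enumerate}
\end{prop}

\pf
Write $\psi = \psi_{\bar v}$ and $H = H_{\bar v}$. The Taylor expansion of the restriction $\psi|_K$ has no terms of degree two or less. Since $\psi$ is nonnegative, the cubic term also vanishes. Thus
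\begin{equation} \label{quartic}
\psi(\xi) + |\ip{\nabla\psi(\xi)}{\xi}| ~\lesssim~ |\xi|^4 \qquad (\xi \in K \mbox{ small}).
\end{equation}

For part (i), consider $z = (\xi,v) \in K \times \Lambda$. We have $\varphi^*(v) = 0$ and $v - \bar v \in \cN$, so
\[
\varphi\big(m(\xi)\big) + \varphi^*(v) - \ip{v}{m(\xi)} ~=~ \psi(\xi) - \ip{v - \bar v}{n(\xi)} ~\lesssim~ \epsilon(z)^2.
\]
The claim follows from (\ref{br}), because $|m(\xi) - \xi| \lesssim |\xi|^2$.

For part (ii), let $z = (u,v)$, $r = \res(z)$, and $\delta = r + \epsilon(z)$. Fix $v^\circ \in L^\perp \cap \ri\partial\varphi(0)$. Choose $(u',v') \in \gph\partial\varphi$ at distance $r$ from $z$, and let $w = \proj_\cT u'$. Lemma \ref{sharp} and the subgradient inequality give
\[
\alpha|u' - m(w)| ~\le~ \varphi(u') - \ip{v^\circ}{u'} ~\le~ \ip{v' - v^\circ}{u'} ~\lesssim~ r,
\]
where the last step uses $\ip{v - v^\circ}{u} = 0$. By (\ref{lip}), there exists $v_1 \in \partial\varphi(m(w))$ such that
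\[
|m(w) - u| + |v_1 - v| ~\lesssim~ r.
\]
Since $|w| \le |u| + r$, we deduce $|w - u| \lesssim \delta$. The vector $w \in \cT$ is thus within distance $O(\delta)$ of $L$, and hence also of some vector $w_0 \in L \cap \cT$.

Expanding equation (\ref{tangential}) for the subgradient $v_1$ yields
\[
|Hw - \proj_\cT(v - \bar v)| ~\lesssim~ |w|^2 + |v_1 - v| + |w|\,|v_1 - \bar v| ~\lesssim~ \delta.
\]
The vector $v - \bar v$ is orthogonal to $L \cap \cT$, so $|\proj_{L \cap \cT}Hw_0| \lesssim \delta$. Because $H$ is positive semidefinite, the map $\proj_{L \cap \cT}H$ on $L \cap \cT$ has null space $K$. Consequently $\dist(w_0,K) \lesssim \delta$, and the vector $\xi = \proj_K u$ satisfies
\begin{equation} \label{primal}
|u - \xi| \lesssim \delta \qquad \mbox{and} \qquad |\xi| \le |u|.
\end{equation}

It remains to estimate $\dist(v,\Lambda)$. Another application of (\ref{lip}) provides a subgradient $v_2 \in \partial\varphi(m(\xi))$ with $|v_2 - v| \lesssim \delta$. Using (\ref{tangential}) and (\ref{quartic}), we obtain
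\begin{align*}
\varphi^*(v_2)
&~=~ \ip{v_2 - \bar v}{m(\xi)} - \psi(\xi) \\
&~\le~ \ip{\nabla\psi(\xi)}{\xi} + \ip{v_2 - \bar v}{m(\xi) - \nabla m(\xi)\xi} \\
&~\lesssim~ |u|^4 + (|v - \bar v| + \delta)|u|^2 ~\lesssim~ \delta^2.
\end{align*}
By (\ref{br}), some point $(u_3,v_3) \in \gph\partial\varphi$ lies within distance $O(\delta)$ of $(0,v_2)$. Property (\ref{lip}) gives $\dist(v_3,\partial\varphi(0)) \lesssim |u_3| \lesssim \delta$, so $\dist(v,\partial\varphi(0)) \lesssim \delta$. Inequalities (\ref{regular}) and (\ref{primal}) complete the proof.
\finpf

\section{Linear convergence}
We prepare for the main result with two lemmas. The first selects a good nondegenerate multiplier.

\begin{lem}[Acute interior points] \label{acute}
For any point $\bar e$ in a convex set $D \subset \E$, there exists $e^\circ \in \ri D$ such that $\ip{e - \bar e}{e^\circ - \bar e} \ge 0$ for all $e \in D$.
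\end{lem}

\pf
We can assume that $\bar e = 0$ and that $D$ spans $\E$. If the claim fails, then the interior of $D$ is disjoint from the cone $D^+ = \{a : \ip{a}{e} \ge 0 \mbox{ for all } e \in D\}$. Separation gives a nonzero vector $a$ whose inner products are nonnegative with $D$ and nonpositive with $D^+$. The first property says $a \in D^+$, so the second gives $|a|^2 \le 0$, a contradiction.
\finpf

The second lemma converts a weak error bound at one fixed point into progress toward that point, even for iterates far away from it.

\begin{lem}[Progress at a distance] \label{progress}
Consider an averaged map $T$ on $\E$, a point $e^\circ$, and a subspace $V$. Suppose that all points of $e^\circ + V$ near $e^\circ$ are fixed points, and that
\[
\dist(e - e^\circ,V) ~\lesssim~ |Fe| + |e - e^\circ|^{3/2} \qquad \mbox{for $e$ near $e^\circ$}.
\]
Then, for $e$ in any bounded set, we have
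\[
\dist^2(e - e^\circ,V) ~\lesssim~ |e - e^\circ|^2 - |Te - e^\circ|^2.
\]
\end{lem}

\pf
Write $e - e^\circ = a + b$ with $a \in V$ and $b \in V^\perp$. Fix $\rho > 0$ so that $e^\circ - \rho a$ is a fixed point for every $e$ in the bounded set. Given constants $\tau,s > 0$, the contraction principle provides a point $e'$ satisfying $(1+\tau)e' = Te' + \tau(e^\circ + sb)$, or equivalently
\[
(e' - e^\circ) + \tfrac1\tau Fe' ~=~ sb.
\]
The two terms on the left have nonnegative inner product, by monotonicity, so
\[
|e' - e^\circ| \le s|b| \qquad \mbox{and} \qquad |Fe'| \le \tau s|b|.
\]
Fix $\tau$ and $s$ so small that $s + \frac{s}{\rho} \le \frac14$ and that the hypothesis guarantees $\dist(e' - e^\circ,V) \le \frac12 s|b|$ for every $e$ in the bounded set. Then
\[
\ip{Fe'}{b} ~=~ \tau\big(s|b|^2 - \ip{e' - e^\circ}{b}\big) ~\ge~ \tfrac12 \tau s|b|^2.
\]
Monotonicity between $e'$ and the fixed point $e^\circ - \rho a$ gives
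\[
\ip{Fe'}{a} ~\ge~ -\tfrac1\rho\ip{Fe'}{e' - e^\circ} ~\ge~ -\tfrac1\rho \tau s^2|b|^2.
\]
Monotonicity between $e$ and $e'$ now implies
\[
\ip{Fe}{e - e'} ~\ge~ \ip{Fe'}{a + b - (e' - e^\circ)} ~\ge~ \tfrac14\tau s|b|^2,
\]
and hence
\[
\ip{Fe}{e - e^\circ} ~\ge~ \tfrac14\tau s|b|^2 - s|b|\,|Fe| ~\ge~ \tfrac18\tau s|b|^2 - \tfrac{2s}{\tau}|Fe|^2.
\]
Finally, the quantity $|e - e^\circ|^2 - |Te - e^\circ|^2$ equals $2\ip{Fe}{e - e^\circ} - |Fe|^2$, and by (\ref{averaged}) it is at least $\theta|Fe|^2$. Up to constant factors it therefore dominates both $|Fe|^2$ and $\ip{Fe}{e-e^\circ}$, and hence also $|b|^2$.
\finpf

The hypotheses of our main result concern only the primal part of the limit.

\begin{thm}[Linear convergence] \label{main}
Suppose that problem {\rm (\ref{problem})} has a saddlepoint. Consider a trajectory $(e_k)$ of a splitting scheme, with limit $\bar e$ and limiting saddlepoint $(\bar u,\bar v)$, where $\bar u = (\bar x,A\bar x)$. Assume the following conditions.
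\begin{enumerate}
\item[{\rm (A1)}] The functions $f$ and $h$ are Lipschitz partly smooth at $\bar x$ and $A\bar x$ respectively.
\item[{\rm (A2)}] Some multiplier $v^\circ$ lies in $\ri\partial\varphi(\bar u)$.
\item[{\rm (A3)}] The point $\bar u + d$ is a solution for every small vector $d$ in the subspace $K^\circ = L \cap \Null(H_{v^\circ})$.
\end{enumerate}
Then $|e_k - \bar e| \lesssim |e_{k+1} - e_k|$, and the trajectory converges Q-linearly.
\end{thm}

\noindent
Here $M$ is the product of the two manifolds in (A1). The subspace $K^\circ$ does not depend on the choice of $v^\circ$ in (A2). The usual second-order sufficient condition is the special case $K^\circ = \{0\}$ of (A3).
\bigskip

\pf
We translate the problem and the scheme so that (\ref{normalize}) holds. Constants below may depend on the trajectory, but not on $k$. Let $\bar z = (0,\bar v)$, and define
\[
z_k = (u_k,v_k) = Re_k, \qquad t_k = |e_k - \bar e|, \qquad r_k = |Fe_k|, \qquad \epsilon_k = \epsilon(z_k).
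\]
By (\ref{averaged}) we have $t_{k+1}^2 \le t_k^2 - \theta r_k^2$, so it suffices to prove $t_k \lesssim r_k$. This is clear if the trajectory is eventually constant. We therefore assume that every $r_k$ is positive, and need only consider large $k$.

Let $K = L \cap \Null(H_{\bar v})$. Consider vectors $(x,Ax) \in L \cap \cT$ and $(-A^*y,y) \in \para\Lambda \subset \cN$. Since $M$ is a product, $Ax$ is tangent and $y$ is normal to its second factor, so $\ip{Ax}{y} = 0$. Definition \ref{scheme}(c) thus shows
\begin{equation} \label{orthogonal}
\pi\big((L \cap \cT) \times \{0\}\big) ~\perp~ \pi\big(\{0\} \times \para\Lambda\big).
\end{equation}
In particular, $\pi$ is injective on $K \times \para\Lambda$, and the convex set $\pi(K \times \Lambda)$ is closed. Let $\hat e_k = \pi\hat z_k$, with $\hat z_k \in K \times \Lambda$, be its nearest point to $e_k$, and let $d_k = |e_k - \hat e_k|$. If $z_k'$ is the nearest point to $z_k$ in $K \times \Lambda$, then both $d_k$ and $|\pi\hat z_k - \pi z'_k|$ are $O(|z_k - z'_k|)$. Injectivity and Proposition \ref{approx}(ii) therefore give
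\begin{equation} \label{near}
d_k + |z_k - \hat z_k| ~\lesssim~ r_k + \epsilon_k.
\end{equation}

\medskip\noindent
{\em Step 1: a lower bound on the step length.}
Apply Lemma \ref{acute} to the set $\pi(\{0\} \times \Lambda)$ and the point $\bar e$. By (A2), we have $\ri\Lambda = L^\perp \cap \ri\partial\varphi(0)$, so after changing our choice of $v^\circ$ we can write the resulting point as $e^\circ = \pi(0,v^\circ)$. In view of (\ref{orthogonal}), it satisfies
\begin{equation} \label{angle}
\ip{\hat e_k - \bar e}{e^\circ - \bar e} ~\ge~ 0.
\end{equation}

Define the subspace $V = \pi(K^\circ \times \para\Lambda)$, which contains $e^\circ - \bar e$. By (A3), all points of $e^\circ + V$ near $e^\circ$ are fixed points. For $e$ near $e^\circ$, we have $|Re - (0,v^\circ)| \lesssim |e - e^\circ|$. Proposition \ref{approx}(ii), applied to $Re$ with $v^\circ$ in the role of $\bar v$, thus verifies the remaining hypothesis of Lemma \ref{progress}. Let
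\[
b_k ~=~ \dist(e_k - e^\circ,V) ~=~ \dist(e_k - \bar e,V).
\]
Summing the conclusion of that lemma along the trajectory, and using (\ref{angle}), we obtain
\[
\sum_{j \ge k} b_j^2 ~\lesssim~ |e_k - e^\circ|^2 - |\bar e - e^\circ|^2 ~=~ t_k^2 - 2\ip{e_k - \bar e}{e^\circ - \bar e} ~\lesssim~ t_k^2 + d_k.
\]
On the other hand, the step lengths are nonincreasing, so $b_{k+i} \ge b_k - ir_k$ for all $i \ge 0$. The sum is therefore at least
\[
\int_0^{b_k/r_k}(b_k - sr_k)^2\,ds ~=~ \frac{b_k^3}{3r_k},
\]
and we conclude
\begin{equation} \label{cubic}
b_k^3 ~\lesssim~ r_k(t_k^2 + d_k).
\end{equation}

\medskip\noindent
{\em Step 2: the error term satisfies $\epsilon_k = o(r_k)$.}
If not, then $r_k \lesssim \epsilon_k$ along a subsequence, to which we restrict attention in this step. Since $\epsilon_k \lesssim t_k^{3/2}$, inequality (\ref{near}) gives
\begin{equation} \label{bad}
r_k + d_k + |z_k - \hat z_k| ~\lesssim~ \epsilon_k ~=~ o(t_k).
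\end{equation}
Along a further subsequence, the bounded vectors $(z_k - \bar z)/t_k$ and $(\hat z_k - \bar z)/t_k$ thus have a common limit $(\xi,\eta)$. Here $\xi \in K$, and $\eta$ lies in the closed cone generated by $\Lambda - \bar v$. The unit vectors $(e_k - \bar e)/t_k$ converge to $g = \pi(\xi,\eta)$.

Every fixed point $e'$ satisfies $|\bar e - e'| \le |e_k - e'|$, or equivalently $2\ip{e_k - \bar e}{e' - \bar e} \le t_k^2$. Hence
\[
\ip{g}{e' - \bar e} ~\le~ 0.
\]
The choices $e' = \pi(0,v)$, for $v \in \Lambda$, show $\ip{g}{\pi(0,\eta)} \le 0$. By (\ref{orthogonal}) this inner product equals $|\pi(0,\eta)|^2$, so $\eta = 0$. Thus $g = \pi(\xi,0)$ is orthogonal to $\pi(\{0\} \times \para\Lambda)$. The choices $e' = \pi(\pm d,\bar v)$, for small $d \in K^\circ$, show that $g$ is also orthogonal to $\pi(K^\circ \times \{0\})$. Therefore $g \in V^\perp$, and $b_k/t_k \to 1$.

Since $\eta = 0$, we also have $|v_k - \bar v| = o(t_k)$, which improves our estimate of the error term to $\epsilon_k = o(t_k^{3/2})$. By (\ref{bad}), both $r_k$ and $d_k$ are $o(t_k^{3/2})$. Inequality (\ref{cubic}) now gives $b_k^3 = o(t_k^3)$, a contradiction.

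\medskip\noindent
{\em Step 3: contraction.}
Step 2 and inequality (\ref{near}) show
\[
d_k + |z_k - \hat z_k| \lesssim r_k \qquad \mbox{and} \qquad |u_k| \le \epsilon_k^{1/2} = o(r_k^{1/2}).
\]
It follows that
\[
\epsilon(\hat z_k) ~\lesssim~ (|u_k| + r_k)^2 + (|u_k| + r_k)\big(|v_k - \bar v|^{1/2} + r_k^{1/2}\big) ~=~ o(r_k).
\]
By Proposition \ref{approx}(i) and Definition \ref{scheme}(b), we deduce $|F\hat e_k| = o(r_k)$. For large $k$, inequality (\ref{averaged}) applied to $e_k$ and $\hat e_k$ therefore yields
\[
|e_{k+1} - T\hat e_k|^2 ~\le~ d_k^2 - \tfrac12\theta r_k^2.
\]
In particular $r_k \lesssim d_k$, so $r_k \asymp d_k$. Hence there exists $\rho < 1$ such that, for large $k$,
\[
d_{k+1} ~\le~ |e_{k+1} - \hat e_k| ~\le~ \big(d_k^2 - \tfrac12\theta r_k^2\big)^{1/2} + o(r_k) ~\le~ \rho d_k.
\]
We conclude
\[
t_k ~\le~ \sum_{j \ge k} r_j ~\lesssim~ \sum_{j \ge k} d_j ~\lesssim~ d_k ~\lesssim~ r_k,
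\]
as required.
\finpf

\noindent
{\bf Note.} The rate cannot be uniform over starting points, even locally. In the second example of the introduction, the Douglas-Rachford trajectory starting at $(t,t^2)$ has a first step of length $t^2$, while its limit is at distance at least $|t|$. Its Q-linear factor is therefore at least $1 - |t|$.

\section{Quadratic growth and generic objectives}
When the solution is unique, the hypotheses no longer involve the trajectory.

\begin{cor}[Quadratic growth] \label{growth}
Suppose that a solution $\bar u = (\bar x,A\bar x)$ satisfies {\rm (A1)}, {\rm (A2)}, and one of the following conditions.
\begin{enumerate}
\item[{\rm (i)}] The Hessian $H_{v^\circ}$ is positive definite on $L \cap \cT$.
\item[{\rm (ii)}] Some function $\tilde\varphi \le \varphi$ is Lipschitz around $\bar u$ and, for some $\beta > 0$, satisfies $\tilde\varphi(u) \ge \varphi(\bar u) + \beta|u - \bar u|^2$ for all $u \in L$ near $\bar u$.
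\end{enumerate}
Then the solution is unique, and every trajectory of every splitting scheme converges Q-linearly.
\end{cor}

\pf
Assume (\ref{normalize}). Condition (i) says $K^\circ = \{0\}$, and we claim that condition (ii) implies the same. For $d \in K^\circ$ we have $\psi_{v^\circ}(td) = o(t^2)$ as $t \to 0$, and so $|n(td)| = o(t^2)$ by Lemma \ref{sharp}. Since $\ip{v^\circ}{d} = 0$, we obtain
\[
\tilde\varphi(td) ~\le~ \varphi\big(m(td)\big) + o(t^2) ~=~ \psi_{v^\circ}(td) + \ip{v^\circ}{n(td)} + o(t^2) ~=~ o(t^2),
\]
whence $d = 0$.

Now let $d$ be any solution. The function $\varphi - \ip{v^\circ}{\cdot}$ vanishes on the segment $[0,d]$. By Lemma \ref{sharp}, an initial part of that segment lies in $M$, so $d \in \cT$, and $\psi_{v^\circ}(td) = 0$ for small $t>0$. Thus $d \in K^\circ = \{0\}$. Every trajectory therefore has primal limit $\bar u$, and Theorem \ref{main} applies.
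\finpf

If $f$ and $h$ are finite, we can take $\tilde\varphi = \varphi$. Conditions (A2) and (ii) then say simply that zero lies in the relative interior of $\partial(f + h \circ A)(\bar x)$ and that the objective grows quadratically around $\bar x$. No transversality between $A$ and the two manifolds is involved.

Both conditions are generic. Specifically, for any finite convex function $g$ on $\X$, almost every $c \in \X$ has the following property:
\begin{equation} \label{ae}
c \in \partial g(\bar x) \quad \Rightarrow \quad c \in \ri\partial g(\bar x) ~\mbox{ and }~ g - \ip{c}{\cdot} \mbox{ grows quadratically around } \bar x.
\end{equation}
The first conclusion is the main theorem of \cite{DL}. The second holds whenever $g^*$ has a second-order expansion at $c$. By Alexandrov's theorem \cite[Theorem 13.51]{VA}, that is the case at almost every point of its domain.

\begin{thm}[Generic linear convergence] \label{generic}
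Suppose that $f$ and $h$ are Lipschitz partly smooth at every point where they have a subgradient, and let $A$ be any linear map. Then almost every $c \in \X$ has the following property. If the problem
\[
\inf_{x \in \X} \, \{ f(x) - \ip{c}{x} + h(Ax) \}
\]
has a saddlepoint, then its solution is unique, and every trajectory of every splitting scheme for it converges Q-linearly.
\end{thm}

\pf
For each large integer $j$, the function
\[
\varphi_j(u) ~=~ \inf_{u' \in \U} \, \{ \varphi(u') + j|u - u'| \}
\]
is finite, convex and Lipschitz, with conjugate $\varphi^* + \delta_{j\mathbb B}$. Define $g_j(x) = \varphi_j(x,Ax)$. Almost every $c$ satisfies (\ref{ae}) for all the functions $g_j$ simultaneously. Fix such a vector $c$.

Suppose the perturbed problem has a saddlepoint, with solution $\bar u = (\bar x,A\bar x)$. Then $c$ is the image of some subgradient $v \in \partial\varphi(\bar u)$ under the linear map $(v_1,v_2) \mapsto v_1 + A^*v_2$. For $j > |v|$ we have
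\[
\varphi_j(\bar u) = \varphi(\bar u) \qquad \mbox{and} \qquad \partial\varphi_j(\bar u) = \partial\varphi(\bar u) \cap j\mathbb B,
\]
and the image of this last set is $\partial g_j(\bar x)$. Thus $c \in \partial g_j(\bar x)$, so $c \in \ri\partial g_j(\bar x)$. By \cite[Theorems 6.5 and 6.6]{Rock}, $c$ is the image of a vector in $\ri\partial\varphi_j(\bar u) \subset \ri\partial\varphi(\bar u)$. Subtracting $(c,0)$ from that vector gives a multiplier satisfying (A2) for the perturbed problem. The growth conclusion in (\ref{ae}) verifies condition (ii) of Corollary \ref{growth}, with $\tilde\varphi = \varphi_j - \ip{(c,0)}{\cdot}$.
\finpf

For example, in isotropic total variation denoising, $f = \frac12|\cdot|^2$, the function $h$ is a separable sum of Euclidean norms, $A$ is a discrete gradient, and $c$ is the observed image. A saddlepoint always exists, so the primal-dual method of Proposition \ref{two} converges linearly for almost every image.

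\section{Semidefinite programming} \label{sec-sdp}
Let $\Sy$ be the space of block-diagonal symmetric matrices with given block sizes, and $\Sy_+$ its positive semidefinite cone. Consider the program
\[
\inf \, \{ \ip{C}{X} : \cA X = b,~ X \in \Sy_+ \}.
\]
An {\em optimal pair} consists of a feasible matrix $X$ and a dual slack $S \in (C + \mbox{Range}\,\cA^*) \cap \Sy_+$ satisfying $XS = 0$. It is {\em strictly complementary} when $X + S$ is positive definite.

We consider two methods. {\em ADMM}, with a fixed penalty parameter and unit dual step, is equivalent to Douglas-Rachford splitting \cite{EB}, and we identify it with the scheme of Proposition \ref{two}(i) for the data
\[
f = \ip{C}{\cdot} + \delta_{\cA^{-1}(b)}, \qquad h = \delta_{\Sy_+}, \qquad A = I.
\]
By {\em PDHG} we mean the scheme of Proposition \ref{two}(ii), with $p=0$ and $\gamma\mu\|\cA\|^2 < 1$, for the data
\[
f = \ip{C}{\cdot} + \delta_{\Sy_+}, \qquad h = \delta_{\{b\}}, \qquad A = \cA.
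\]
Saddlepoints correspond to optimal pairs, via $S = -y$ and $S = C + \cA^*y$ respectively.

\begin{thm}[Semidefinite programs] \label{sdp}
Suppose that a semidefinite program has a strictly complementary optimal pair $(X^\circ,S^\circ)$. Then a trajectory of ADMM or PDHG converges Q-linearly whenever its limiting pair $(\bar X,\bar S)$ satisfies
\[
\rank \bar X = \rank X^\circ \qquad \mbox{or} \qquad \rank \bar S = \rank S^\circ.
\]
In particular, if the primal solution or the optimal dual slack is unique, then both methods converge Q-linearly from every starting point.
\end{thm}

\pf
We first examine the function $\delta_{\Sy_+}$. By separability, it suffices to treat a single block. In a suitable orthonormal basis, any given point of the cone has the form $\Diag(X_1,0)$, with $X_1$ positive definite. A nearby matrix $X$ is positive semidefinite exactly when its Schur complement
\[
G(X) ~=~ X_{22} - X_{21}X_{11}^{-1}X_{12}
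\]
is. Proposition \ref{decomposable} therefore applies, and the tangent space to $M = G^{-1}(0)$ is $\{D : D_{22} = 0\}$. The relative interior of the normal cone consists of the matrices $v = -\Diag(0,S_2)$ with $S_2$ positive definite, for which
\[
\psi_v(D) ~=~ \ip{S_2}{D_{21}(X_1 + D_{11})^{-1}D_{12}}.
\]
The null space of $H_v$ thus consists of the tangent matrices $D$ with $D_{12} = 0$. Small displacements in this subspace remain in the cone and leave $\ip{v}{\cdot}$ unchanged.

For either method, each of the functions $f$, $h$, $f^*$ and $h^*$ is an affine function plus the indicator function of an affine subspace or of a translate of $\pm\Sy_+$. Hence (A1) holds at every solution, both for the problem and for its dual. Furthermore, (A2) implies (A3). Indeed, our calculation shows that $\varphi - \ip{v^\circ}{\cdot}$ is constant near $\bar u$ on $\bar u + \Null(H_{v^\circ})$, and $v^\circ$ is orthogonal to $L$.

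If $\rank\bar X = \rank X^\circ$, then the optimal pair $(\bar X,S^\circ)$ is strictly complementary, so $-S^\circ \in \ri N_{\Sy_+}(\bar X)$. The subdifferential of the other function is an affine subspace, and so equals its relative interior. Thus (A2) holds and Theorem \ref{main} applies. If instead $\rank\bar S = \rank S^\circ$, then $-X^\circ \in \ri N_{\Sy_+}(\bar S)$. The same argument then applies to the dual problem, by the note following Proposition \ref{two}.
\finpf

The proof also verifies the hypothesis of Theorem \ref{generic}, giving the following result.

\begin{cor}[Arbitrary constraints]
Fix any $\cA$ and $b$. For almost every cost matrix $C$ such that an optimal pair exists, ADMM and PDHG converge Q-linearly from every starting point.
\end{cor}

\section{Example: sublinear convergence}
We finish by showing that neither hypothesis in the last sentence of Theorem \ref{sdp}, strict complementarity or uniqueness on one side, can be dropped. One construction serves for both purposes.

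\begin{thm}[Sublinear convergence] \label{slow}
There exist semidefinite programs of each of the following kinds on which some trajectory of ADMM satisfies $|e_k - \bar e| \asymp 1/k$.
\begin{enumerate}
\item[{\rm (i)}] A strictly complementary optimal pair exists, and the primal solutions and optimal dual slacks each form a line segment.
\item[{\rm (ii)}] The optimal pair is unique, but not strictly complementary.
\end{enumerate}
\end{thm}

\pf
Identify each vector $w \in \R^4$ isometrically with the block-diagonal matrix
\[
\Diag\left( \begin{pmatrix} w_1 & w_2/\sqrt2 \\ w_2/\sqrt2 & w_3 \end{pmatrix} ,~ w_4 \right).
\]
Let $\omega = (1,0,0,1)$, and let $J$ be the map on $\R^4$ reversing the sign of the third coordinate. Let $\Pi$ be the orthogonal projection onto the subspace
\[
W = \{ (0,\beta,\nu,4\beta - 5\nu) : \beta,\nu \in \R \} \qquad \mbox{or} \qquad W = \{ (0,\beta,\beta,0) : \beta \in \R \},
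\]
in cases (i) and (ii) respectively. Our program is to minimize $\ip{\omega}{X_2}$ over positive semidefinite $X_1,X_2 \in \R^4$ subject to
\[
J(X_1 - X_2 - \omega) ~=~ (2\Pi - I)(X_1 + X_2 - \omega).
\]

The cost is $C = (0,\omega)$. The constraint defines the affine subspace $\bar X + L_0$, where $\bar X = (\omega,0)$ and
\[
L_0 ~=~ \{ (a,b) : a - b = Q(a+b) \}
\]
for the orthogonal map $Q = J(2\Pi - I)$. Swapping the two components carries $L_0$ to $L_0^\perp$ and $\bar X$ to $C$. The feasible dual slacks are therefore the swaps of the primal feasible points, and the same is true of optimal points. The pair $(\bar X,C)$ is optimal, with value zero.

We next find all solutions. A feasible point has cost zero exactly when $X_2 = (0,0,\tau,0)$ for some $\tau \ge 0$. Let $s = X_1 + X_2 - \omega$, and let $a$ be the third coordinate of $X_1$. The constraint becomes $s - \Pi s = (0,0,a,0)$. Since $(0,0,1,0) \notin W^\perp$, this means $a = 0$ and $s \in W$. Semidefiniteness of $X_1$ then forces $s_2 = 0$. In case (ii) we deduce $s = 0$, so $(\bar X,C)$ is the only optimal pair, and it is not strictly complementary. In case (i) the solutions are
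\[
X_1 = (1,0,0,1 - 5\tau), \qquad X_2 = (0,0,\tau,0) \qquad (0 \le \tau \le \tfrac15).
\]
For $0 < \tau < \frac15$, such a solution and its swap are strictly complementary.

Now consider ADMM with $\gamma = 1$. If $X$ and $S$ denote the projections of $e$ and $-e$ onto the cone, then
\[
Te ~=~ \bar X - C + \proj_{L_0}(X - \bar X) - \proj_{L_0^\perp}(S - C).
\]
When $e$ has the form $(\zeta,-\zeta)$, the matrix $S$ is the swap of $X$, and we have $X_1 - X_2 = \zeta$ and $X_1 + X_2 = \mbox{abs}(\zeta)$, the matrix absolute value. Consequently $Te = (\zeta^+,-\zeta^+)$, where
\[
\zeta^+ - \omega ~=~ \tfrac12\big( \zeta - \omega + Q(\mbox{abs}(\zeta) - \omega) \big).
\]

Write $\zeta = \omega + Jw$, with $w$ small and $w_3 \ge 0$. The only nonpositive eigenvalue of $\zeta$ is $-w_3 - \frac12 w_2^2 + O(|w|^3)$. It belongs to the first block, with unit eigenvector $(-w_2/\sqrt2,1) + O(|w|^2)$. Hence
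\[
\mbox{abs}(\zeta) ~=~ \omega + w + q(w) + O(|w|^3), \qquad \mbox{where} \quad q(w) = (0,-2w_2w_3,w_2^2,0).
\]
In terms of $w$, the iteration therefore satisfies
\begin{equation} \label{reduced}
\Pi w^+ = \Pi w + \tfrac12\Pi q(w) + O(|w|^3) \qquad \mbox{and} \qquad |w^+ - \Pi w^+| = O(|w|^2).
\end{equation}

In case (i), write $\Pi w = (0,\beta,\nu,4\beta - 5\nu)$ and $\chi = \beta - 2\nu$, and consider the region
\[
0 < \beta \le \beta_0, \qquad |\chi| \le \tfrac{1}{13}\beta, \qquad |w - \Pi w| \le \beta^{3/2}.
\]
If $\beta_0$ is small, then $w_3 > 0$ and $|w| \asymp \beta$ throughout this region. The coordinates $(\beta,\nu)$ on $W$ have Gram matrix $\left(\begin{smallmatrix} 17 & -20 \\ -20 & 26 \end{smallmatrix}\right)$, with determinant $42$, so (\ref{reduced}) becomes
\[
\begin{pmatrix} \beta^+ \\ \nu^+ \end{pmatrix}
~=~
\begin{pmatrix} \beta \\ \nu \end{pmatrix}
+ \frac{1}{84}
\begin{pmatrix} 26 & 20 \\ 20 & 17 \end{pmatrix}
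\begin{pmatrix} -2\beta\nu \\ \beta^2 \end{pmatrix}
+ O(\beta^{5/2}).
\]
Equivalently,
\[
\beta^+ = \beta + \tfrac{1}{84}\beta(26\chi - 6\beta) + O(\beta^{5/2}), \qquad
\chi^+ = \big(1 - \tfrac{14}{84}\beta\big)\chi + O(\beta^{5/2}).
\]
For small $\beta_0$ we deduce
\[
\beta - \tfrac{9}{84}\beta^2 ~\le~ \beta^+ ~\le~ \beta - \tfrac{3}{84}\beta^2
\qquad \mbox{and} \qquad
13|\chi^+| ~\le~ \beta - \tfrac{13}{84}\beta^2 ~\le~ \beta^+,
\]
and (\ref{reduced}) gives $|w^+ - \Pi w^+| \le (\beta^+)^{3/2}$. The region is thus invariant. Within it, the increments of $1/\beta$ lie between two positive constants, so $|w| \asymp \beta \asymp 1/k$ at iteration $k$.

In case (ii), write $\Pi w = (0,\beta,\beta,0)$. On the region where $0 < \beta \le \beta_0$ and $|w - \Pi w| \le \beta^{3/2}$, equation (\ref{reduced}) gives $\beta^+ = \beta - \frac14\beta^2 + O(\beta^{5/2})$. For small $\beta_0$ this region too is invariant, and again $|w| \asymp 1/k$.

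In both cases the trajectory converges to $\bar e = (\omega,-\omega)$, and its distance from $\bar e$ is $\sqrt2\,|w|$.
\finpf

In case (i), the limit $(\bar X,C)$ lies at an endpoint of the primal segment and at an endpoint of the dual segment. By Theorem \ref{sdp}, any other trajectory for the same program converges linearly if either its primal or its dual limit avoids the endpoints.

\end{document}
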